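# A Short Proof of the 2-Approximation Theorem for a Problem of Partitioning a Sequence into Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a sum-of-squares clustering problem for a sequence of $N$ points in Euclidean space. It asks for $L$ clusters that follow one another, have a prescribed total size, and obey two-sided bounds on the gaps between indices; the remaining points are charged to the origin. Kel'manov, Mikhailova, Khamidullin, and Khandeev proved that trying all $N^L$ tuples of input points as centers gives a 2-approximate solution, and that this factor is tight. We give a self-contained proof of their theorem, including its time bound, from one identity, one recurrence, and one example on the line. The same recurrence makes the enumeration unnecessary, so the factor 2 is achieved in polynomial time even when $L$ is part of the input.

**Keywords:** Sequence partitioning · Sum-of-squares clustering · Dynamic programming · Approximation algorithm · Tight bound

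## 1 Introduction

This note concerns the main theorem of Kel'manov, Mikhailova, Khamidullin, and Khandeev [1], which gives the accuracy and the running time of an algorithm for clustering a sequence of Euclidean points. Our aim is a simpler proof that relies on no outside result.

We view the algorithm as minimizing a single function jointly over clusters and centers. The accuracy bound and its tightness are properties of the minimizers, however they are found. Finding one is easy because the clusters follow one another, so a left-to-right computation needs to remember only the current center.

## 2 Problem Formulation and Complexity

We write $\|\cdot\|$ for the Euclidean norm and put $\mathcal N=\{1,\dots,N\}$.

*Problem 1.* The input is a sequence $\mathcal Y=(y_1,\dots,y_N)$ in $\mathbb R^q$ and positive integers $L$, $M$, and $T_{\min}\le T_{\max}\le N$. A family $\mathcal C=(\mathcal M_1,\dots,\mathcal M_L)$ of nonempty subsets of $\mathcal N$ with union $\mathcal M$ is *feasible* if

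- (i) $|\mathcal M|=M$;
- (ii) all indices of each set are smaller than all indices of the next set;
- (iii) consecutive elements of $\mathcal M$ differ by at least $T_{\min}$ and at most $T_{\max}$.

Find a feasible family minimizing

$$F(\mathcal C)=\sum_{l=1}^L\sum_{j\in\mathcal M_l}\|y_j-\bar y(\mathcal M_l)\|^2+\sum_{i\in\mathcal N\setminus\mathcal M}\|y_i\|^2,\qquad \bar y(\mathcal M_l)=\frac1{|\mathcal M_l|}\sum_{j\in\mathcal M_l}y_j .$$

As in [1], we assume that a feasible family exists, that is, $L\le M$ and $(M-1)T_{\min}<N$. Time is measured in arithmetic operations and comparisons, and $\Delta=T_{\max}-T_{\min}+1\le N$.

The problem is strongly NP-hard already for $L=1$ [2]. We do not use this fact.

## 3 Known and Obtained Results

Kel'manov and Khamidullin [3] gave a 2-approximation algorithm for $L=1$. The general case was treated in [1]; see also the journal version [4]. Theorem 1 of [1] states that Algorithm $\mathcal A$, recalled in Sect. 5, finds a 2-approximate solution in $\mathcal O(LN^{L+1}(M\Delta+q))$ time, and that the factor 2 is tight.

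The proof in [1] passes through five lemmas and a corollary, and it imports two of its three parts. The correctness and the running time of a four-case dynamic program for fixed centers come from Kel'manov and Mikhailova [5]. Tightness comes from [3], for $L=1$.

Below, all three parts follow from two short lemmas and an example. The argument also gives two improvements at no extra cost. First, one run of the dynamic program can replace all $N^L$ runs, which reduces $N^{L+1}$ to $N^2$. This provides a polynomial-time algorithm for a number of clusters that is not fixed, as asked for in the conclusion of [1]. Second, the factor 2 is tight for every $L$ and $q$, under every rule for breaking ties.

The tools are not new. Lemma 1 condenses the geometric argument of [1], which rests on the classical centroid identity. Recurrence (3) extends that of [5, 1] by keeping the last center in the state. This device is known in change-point detection; see Rigaill [6, rule (8)], where no points are skipped and there are no gap constraints. A related recognition problem, with series of vectors drawn from an alphabet, was solved in polynomial time in [7]. Our contribution is the use of this device for Problem 1, the resulting short proof, and the example for all $L$.

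## 4 Fundamentals of the Algorithms

For a feasible family $\mathcal C$ and a tuple $x=(x_1,\dots,x_L)$ of points of $\mathbb R^q$, called *centers*, let

$$S(\mathcal C,x)=\sum_{l=1}^L\sum_{j\in\mathcal M_l}\|y_j-x_l\|^2+\sum_{i\in\mathcal N\setminus\mathcal M}\|y_i\|^2 .$$

**Lemma 1.** *Let $(\mathcal C,x)$ minimize $S$ over all feasible families and all tuples in $\mathcal Y^L$, and let $\mathcal C^*$ be optimal for Problem 1. Then $F(\mathcal C)\le 2F(\mathcal C^*)$.*

*Proof.* The vectors $y_j-\bar y(\mathcal M_l)$, $j\in\mathcal M_l$, sum to zero. Expanding the squares therefore gives, for every family and every tuple,

$$S(\mathcal C,x)=F(\mathcal C)+\sum_{l=1}^L\sum_{j\in\mathcal M_l}\|x_l-\bar y(\mathcal M_l)\|^2. \tag{1}$$

Let $t_l$ be an element of $\mathcal Y$ nearest to $\bar y(\mathcal M_l^*)$. For the pair $(\mathcal C^*,t)$, the term $(l,j)$ of the double sum in (1) is at most $\|y_j-\bar y(\mathcal M_l^*)\|^2$, so that sum is at most $F(\mathcal C^*)$. Hence

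$$F(\mathcal C)\le S(\mathcal C,x)\le S(\mathcal C^*,t)\le 2F(\mathcal C^*). \tag{2}$$

This proves the lemma. $\square$

To minimize $S$, we allow each center its own list of candidates.

*Problem 2.* Given the input of Problem 1 and finite nonempty sets $X_1,\dots,X_L\subset\mathbb R^q$, minimize $S(\mathcal C,x)$ over feasible families $\mathcal C$ and tuples $x\in X_1\times\dots\times X_L$.

Let $g(n,u)=\|y_n\|^2-\|y_n-u\|^2$ be the gain from charging $y_n$ to $u$ instead of the origin, and let $\gamma(n)=\{j\in\mathcal N: T_{\min}\le n-j\le T_{\max}\}$. For $1\le l\le L$, $1\le m\le M$, $n\in\mathcal N$, and $u\in X_l$, define

$$\begin{aligned}
G_{l,m}(n,u)&=g(n,u)+\max_{j\in\gamma(n)}\max\{G_{l,m-1}(j,u),\,H_{l-1,m-1}(j)\}\quad(m\ge2),\\
H_{l,m}(n)&=\max_{u\in X_l}G_{l,m}(n,u).
\end{aligned}\tag{3}$$

Here $G_{1,1}(n,u)=g(n,u)$. The values $G_{l,1}$ for $l>1$, the values $H_{0,m}$, and empty maxima are $-\infty$.

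*Algorithm $\mathcal D$.*

*Input:* an instance of Problem 2.

**Step 1.** Tabulate $g$. Then tabulate $G$ and $H$ for $m=1,\dots,M$, recording where each maximum is attained.

**Step 2.** Choose $n$ maximizing $H_{L,M}(n)$ and trace the recorded choices back. Each visited entry $G_{l,m}(j,u)$ puts $j$ into $\mathcal M_l$ and sets $x_l=u$.

*Output:* the pair $(\mathcal C,x)$.

**Lemma 2.** *Algorithm $\mathcal D$ solves Problem 2 in $\mathcal O(KN(M\Delta+q))$ time, where $K=|X_1|+\dots+|X_L|$.*

*Proof.* A *prefix of type* $(l,m,n,u)$ consists of nonempty index sets $\mathcal M_1,\dots,\mathcal M_l$ satisfying (ii) and (iii), with $m$ indices in total and largest index $n$, together with centers $x_i\in X_i$, $i\le l$, such that $x_l=u$. Its *gain* is $\sum_{i\le l}\sum_{j\in\mathcal M_i}g(j,x_i)$. We show by induction on $m$ that $G_{l,m}(n,u)$ is the largest gain of a prefix of this type, or $-\infty$ if there is none. For $m=1$ this is the definition.

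For $m\ge2$, delete $n$ from a prefix, and discard the last set and its center if that set becomes empty. The result has type $(l,m-1,j,u)$ or $(l-1,m-1,j,v)$, where $j\in\gamma(n)$ and $v\in X_{l-1}$. Conversely, every prefix of either type extends to one of type $(l,m,n,u)$: add $n$ to the last set in the first case, and append the set $\{n\}$ with center $u$ in the second. The extension adds $g(n,u)$ to the gain. Taking maxima gives (3) and completes the induction.

The prefixes with $l=L$ and $m=M$ are exactly the pairs allowed in Problem 2. For these, $S$ equals $\sum_{n\in\mathcal N}\|y_n\|^2$ minus the gain, so Step 2 returns a minimizer.

There are at most $KN$ values of $g$, each costing $\mathcal O(q)$, and $KNM$ values of $G$, each costing $\mathcal O(\Delta)$. All the values of $H$ and Step 2 together cost $\mathcal O(KNM)$. $\square$

*Remark 1.* If every $X_l$ is a single point, then $H=G$ and $\mathcal D$ is the subroutine $\mathcal A_1$ of [1]. The four cases of formula (12) in [1] are (3) and its initial condition with the infinite terms removed, and Corollary 1 there is Step 2. The index ranges in [1] merely skip entries that equal $-\infty$ (those with $m<l$ or $n\le(m-1)T_{\min}$) or cannot affect $H_{L,M}$ (those with $M-m<L-l$ or $n>N-(M-m)T_{\min}$).

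## 5 Approximation Algorithms

Both algorithms below take an instance of Problem 1 and may break ties arbitrarily. The first is the algorithm of [1] in our notation.

*Algorithm $\mathcal A$.*

**Step 1.** For each $x\in\mathcal Y^L$, run $\mathcal D$ with $X_l=\{x_l\}$, $l=1,\dots,L$.

**Step 2.** Among the pairs obtained, take one of largest gain, that is, of smallest $S$.

*Output:* the family of this pair.

*Algorithm $\mathcal B$.* Run $\mathcal D$ once, with every $X_l$ equal to $\{y_1,\dots,y_N\}$, and output the family found.

**Theorem 1.** *Algorithms $\mathcal A$ and $\mathcal B$ return 2-approximate solutions of Problem 1, in time*

$$\mathcal O\big(LN^{L+1}(M\Delta+q)\big)\quad\text{and}\quad\mathcal O\big(LN^{2}(M\Delta+q)\big),$$

*respectively. For both algorithms the factor 2 is tight: for any $L$, any $q$, and any rule for breaking ties, no smaller constant is valid. Moreover, there is an instance on which a suitable choice among ties gives ratio exactly 2.*

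*Proof.* By Lemma 2, both algorithms minimize $S$ over all feasible families and all tuples in $\mathcal Y^L$, so Lemma 1 gives the factor 2. Algorithm $\mathcal A$ makes $N^L$ calls with $K=L$, and Algorithm $\mathcal B$ makes one call with $K\le LN$. This gives the time bounds.

For tightness it suffices to take $q=1$, since zero coordinates can be appended. Let $0<\varepsilon<1$ and

$$\mathcal Y=(-\varepsilon,\,-\varepsilon,\,1,\,3,\,\dots,\,2L-1),\qquad N=L+2,\quad M=L+1,\quad T_{\min}=1,\quad T_{\max}=2 .$$

A feasible family omits one index and consists of one two-element cluster and $L-1$ singletons.

Omitting index 3 and joining indices 1 and 2 gives $S=1$, with each cluster centered at its own value. Hence a minimizing pair $(\mathcal C,x)$ has $S\le1$. Distinct values in $\mathcal Y$ differ by more than 1, so in this pair every clustered point equals its center. The two-element cluster must then be $\{1,2\}$. Thus the omitted value is at least 1, and $F(\mathcal C)\ge1$.

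On the other hand, omitting index 1 and joining indices 2 and 3 gives $F=\varepsilon^2+(1+\varepsilon)^2/2$, which tends to $1/2$ as $\varepsilon\to0$. The approximation ratio therefore tends to 2.

Finally, take $L=1$ and $\varepsilon=0$, so that $\mathcal Y=(0,0,1)$. The center 1 gives $S\ge1$, while the center 0 gives $S=1$ for every family. Either algorithm may thus return $\{1,2\}$, with $F=1$, whereas the optimum is $1/2$, attained at $\{2,3\}$. $\square$

*Remark 2.* Longer candidate lists improve the factor, by the sampling argument of Inaba, Katoh, and Imai [8]. Fix an integer $s\ge1$, and let every $X_l$ consist of the at most $N^s$ averages of $s$ elements of $\mathcal Y$, with repetitions allowed. Let $t_l$ be the average of $s$ points $y_j$ whose indices are drawn independently and uniformly from $\mathcal M_l^*$. By independence,

$$\mathbb E\,\|t_l-\bar y(\mathcal M_l^*)\|^2=\frac1{s|\mathcal M_l^*|}\sum_{j\in\mathcal M_l^*}\|y_j-\bar y(\mathcal M_l^*)\|^2 .$$

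By (1), some outcome $t$ has $S(\mathcal C^*,t)\le(1+1/s)F(\mathcal C^*)$. As in (2), one run of $\mathcal D$ then gives a $(1+1/s)$-approximate solution. For fixed $s$ it takes $\mathcal O(LN^{s+1}(M\Delta+q))$ time.

## 6 Conclusion

The accuracy, running time, and tightness statements of [1] all follow from identity (1), recurrence (3), and one example on the line. The cost of the recurrence depends on the sum of the sizes of the candidate lists rather than on their product, which is why the number of clusters need not be fixed.

A natural next question is whether the factor 2 can be guaranteed deterministically with substantially fewer than $N$ candidates per center.

## References

1. Kel'manov, A., Mikhailova, L., Khamidullin, S., Khandeev, V.: An approximation algorithm for a problem of partitioning a sequence into clusters with restrictions on their cardinalities. In: Discrete Optimization and Operations Research (DOOR 2016). LNCS, vol. 9869. Springer (2016)
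2. Kel'manov, A.V., Pyatkin, A.V.: On complexity of some problems of cluster analysis of vector sequences. J. Appl. Ind. Math. **7**(3), 363–369 (2013)
3. Kel'manov, A.V., Khamidullin, S.A.: An approximating polynomial algorithm for a sequence partitioning problem. J. Appl. Ind. Math. **8**(2), 236–244 (2014)
4. Kel'manov, A.V., Mikhailova, L.V., Khamidullin, S.A., Khandeev, V.I.: An approximation algorithm for a problem of partitioning a sequence into clusters with constraints on their cardinalities. Proc. Steklov Inst. Math. **299**, 88–96 (2017)
5. Kel'manov, A.V., Mikhailova, L.V.: Joint detection of a given number of reference fragments in a quasi-periodic sequence and its partition into segments containing series of identical fragments. Comput. Math. Math. Phys. **46**(1), 165–181 (2006)
6. Rigaill, G.: A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. arXiv:1004.0887
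7. Kel'manov, A.V., Mikhailova, L.V.: Recognition of a sequence as a structure containing series of recurring vectors from an alphabet. Comput. Math. Math. Phys. **53**(7), 1044–1055 (2013)
8. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: Proc. 10th ACM Symposium on Computational Geometry, pp. 332–339 (1994)
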